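# Beyond the O(1/k²) Rate for an Optimization Problem in VLSI Placement: Quadratic Net Models and Their Limit

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Cui and Zhu minimize the sum of the half-perimeter wirelength and a quadratic anchor term at the rate $O(1/k^2)$. We study how far this rate can be improved when an iteration may solve one weighted Laplacian system, as a quadratic placer does. Consider any netlist with $m$ nets of at most $r$ cells, maximum degree $\Delta$ and anchor weight $\lambda$. We give an algorithm whose duality gap after $k$ solves is $r^2\Delta m/(\lambda k^4)$, up to logarithmic factors. The analysis uses three properties of netlists, chiefly a maximum principle. On the larger class of all sums of maxima with these properties, we prove a lower bound. In sufficiently high dimension, every deterministic method that reads the data through $k$ quadratic solves has worst-case error $\Omega\big(\lambda^{-1}\Delta m\min\{k^{-2},r^2k^{-4}\}\big)$. In this model, and up to logarithms, the rate $1/k^2$ is therefore optimal until $k$ reaches the net size, and the new rate is optimal afterwards.

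**Keywords** VLSI placement · Half-perimeter wirelength · Excessive gap technique · Laplacian systems · Lower complexity bound

## 1 Introduction

Nesterov's smoothing and excessive gap techniques [12, 13] minimize a strongly convex function plus a maximum of linear forms at the rate $O(1/k^2)$, where $k$ counts matrix-vector products. Chen, Cui and Zhu [2] applied them to the problem

$$\min_{x\in[0,W]^n}\ f(x)=\lambda\|x-a\|_2^2+\sum_{e\in E}\Big(\max_{v\in e}x_v-\min_{v\in e}x_v\Big). \tag{1.1}$$

Here $x_v$ is one coordinate of cell $v$, and the anchor $a\in[0,W]^n$ comes from a legal placement. The sum is the half-perimeter wirelength (HPWL) of the nets $e\in E$. Suppose that there are $m$ nets, that each has between 2 and $r$ cells, and that no cell lies on more than $\Delta$ nets. The bound in [2] is then $O(\Delta m\ln r/(\lambda k^2))$, and the rate is described there as optimal by reference to [10]. For general matrices accessed through matrix-vector products, Ouyang and Xu [14] later proved that $1/k^2$ cannot be improved.

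The placers that motivate (1.1) use a stronger operation. SimPL [6] replaces every net by a quadratic model [18] and solves a weighted Laplacian system. Such a solve takes nearly linear work and polylogarithmic depth [15], so its asymptotic cost is close to that of a product. It is thus natural to ask what rate $k$ solves can achieve for the exact objective (1.1).

Several known methods bear on this question. Path-following methods [19] need on the order of $\sqrt{rm}$ solves, up to logarithms. For unit-capacity flows, Mądry [9] broke the square-root barrier with Laplacian solves. Liu and Sidford [8] and Kathuria [5] reached about $m^{1/3}$ iterations with a stronger, $\ell_p$-type oracle. Lee, Rao and Srivastava [7] combined acceleration with Laplacian solves for undirected flows. Convex flow problems, which include the dual of (1.1), can now be solved in almost linear sequential time [3]. Our results concern the number of solves and the parallel depth, and we claim no record in sequential time.

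In this paper, we prove two results. The first (Theorem 4.3 and Corollary 4.4) holds for every netlist. A duality gap $\varepsilon$ is reached with

$$\widetilde O\Big(\sqrt r\,\Big(1+\frac{\Delta m}{\lambda\varepsilon}\Big)^{1/4}\Big) \tag{1.2}$$

Laplacian solves, where $\widetilde O$ hides powers of $\log(n+rm+\Delta+\lambda W+1/(\lambda\varepsilon))$. Every cell is then within $\widetilde O(\sqrt{\Delta\varepsilon/(\lambda m)})$ of its optimal position. For example, fix $r,\Delta,\lambda$ and $\varepsilon$, and let $n$ and $W$ be polynomial in $m$. The bounds for the excessive gap method and for path following are both about $m^{1/2}$, whereas (1.2) is about $m^{1/4}$.

The second result (Theorem 5.1) shows that (1.2) is the limit of this approach, including the factor $\sqrt r$. We isolate the three properties of netlists that the algorithm uses, and consider all sums of maxima that have them. If the dimensions are large enough, no deterministic method using $k$ quadratic solves has worst-case error below a constant times

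$$\frac{\Delta m}{\lambda}\,\min\Big\{\frac1{k^2},\frac{r^2}{k^4}\Big\} \tag{1.3}$$

on this class. The method may choose any convex quadratic model for every maximum in every iteration. The hard instances are not netlists. This is unavoidable in an oracle model, because a single product with a suitable vector reveals a netlist completely.

Some ingredients are borrowed. Our step is a proximal method of multipliers [17] combined with a logarithmic barrier, as in [16]. Centrality is measured through square roots, as in [4]. Modifying the objective outside a region known to contain the solution is a device used in [8]. The maximum principle is in the spirit of the local-to-global bounds for graph orientations in [1], and the lower bound uses a resisting oracle [10].

The remaining sections are arranged as follows. Section 2 defines the problem class and the oracle. Section 3 proves the maximum principle and introduces a gap function. Section 4 presents the algorithm and its rate, and Section 5 proves the lower bound. Section 6 lists open questions.

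## 2 Notations and Basic Results

Clipping all coordinates to $[0,W]$ increases neither term of (1.1), so the box may be dropped. Multiplying $x$, $a$ and $f$ by $2\lambda$ reduces the problem to $\lambda=1/2$. We therefore study

$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12\|x-a\|_2^2+\sum_g\max_{j\in g}\langle b_j,x\rangle . \tag{2.1}$$

The vectors $b_j$ are the rows of a matrix $B$, and they are partitioned into groups $g$. A net $e$ gives two groups, $\{\mathbf e_v:v\in e\}$ and $\{-\mathbf e_v:v\in e\}$, where $\mathbf e_v$ is a unit vector. For (2.1), the letter $m$ denotes the number of groups.

Let $Q=\{u\ge0:\sum_{j\in g}u_j=1\text{ for all }g\}$. For $u\in Q$, put

$$x(u)=a-B^{T}u,\qquad \Phi(u)=\min_x\big\{\tfrac12\|x-a\|_2^2+\langle Bx,u\rangle\big\},$$

$$\gamma_g(x,u)=\max_{j\in g}\langle b_j,x\rangle-\sum_{j\in g}u_j\langle b_j,x\rangle .$$

The duality gap is

$$f(x)-\Phi(u)=\tfrac12\|x-x(u)\|_2^2+\sum_g\gamma_g(x,u). \tag{2.2}$$

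The minimizer $x^*$ equals $x(u^*)$ for some $u^*\in Q$ with $\gamma_g(x^*,u^*)=0$ for all $g$.

**Definition 2.1** Let $n,r\ge2$, $\Delta\ge1$ and $\ell=\lceil\log_2n\rceil$. The class $\mathcal C(n,m,r,\Delta)$ consists of the matrices with $n$ columns and $m$ groups of at most $r$ rows that satisfy:

- (P1) $\|b_j\|_1\le1$ for every row $j$;
- (P2) $\sum_g\max_{j\in g}|b_{jv}|\le\Delta$ for every column $v$;
- (P3) $\|x(u)-x^*\|_\infty^2\le4\Delta\ell\,\max_g\gamma_g(x(u),u)$ for every anchor $a$ and every $u\in Q$.

By (P2), $\|x^*-a\|_\infty\le\Delta$.

**Definition 2.2** A *quadratic solve* takes a positive definite matrix $S$, a positive semidefinite matrix $Y$ with one diagonal block per group, and vectors $\xi_0,\xi$. It returns $x$ and $Bx$, where

$$(S+B^TYB)\,x=\xi_0+B^T\xi. \tag{2.3}$$

Taking $Y=0$ gives products with $B$ and $B^T$. Other choices give the linear systems of the Bound-2-Bound model, of Newton's method for log-sum-exp smoothing, and of barrier methods.

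We quote two results. First, (P1), (P2) and the Cauchy–Schwarz inequality give $\sum_g\max_{j\in g}\langle b_j,x\rangle^2\le\Delta\|x\|_2^2$. The entropy on $Q$ has range at most $m\ln r$ and is 1-strongly convex for the norm $(\sum_g\|u_g\|_1^2)^{1/2}$. Hence $k$ iterations of the excessive gap method [13], each using $O(1)$ products, give

$$f(x)-\Phi(u)=O(\Delta m\ln r/k^2). \tag{2.4}$$

Second, let $F$ be 1-strongly convex with a $\kappa$-Lipschitz gradient in the norm $\|z\|_M=(z^TMz)^{1/2}$, and let $\hat z$ be its minimizer. The accelerated gradient method [11, Sect. 2.2] starts from $w^0=z^0$ and sets

$$z^{i+1}=w^i-\kappa^{-1}M^{-1}\nabla F(w^i),\qquad w^{i+1}=z^{i+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(z^{i+1}-z^i). \tag{2.5}$$

It satisfies $\|z^J-\hat z\|_M^2\le(1+\kappa)e^{-J/\sqrt\kappa}\|z^0-\hat z\|_M^2$.

## 3 Objective and Dual Functions

This section shows that smoothing moves every cell by only a small amount. It then defines the quantity that the algorithm decreases.

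### 3.1 A Maximum Principle for the Smoothed Objective

If a vector $D$ has at most $n$ entries, Hölder's inequality gives $\sum_vD_v^{2\ell-2}\le n^{1/\ell}\|D\|_{2\ell}^{2\ell-2}$, and $n^{1/\ell}\le2$. Consequently,

$$\sum_vD_v^{2\ell}\le2\ell\Delta\gamma\sum_vD_v^{2\ell-2}\quad\Longrightarrow\quad\|D\|_\infty^2\le4\Delta\ell\gamma. \tag{3.1}$$

**Lemma 3.1** *The matrix of a netlist with $m$ nets of at most $r$ cells and maximum degree $\Delta$ belongs to $\mathcal C(n,2m,r,2\Delta)$.*

*Proof* Properties (P1) and (P2) are immediate. Let $x=x(u)$, $\gamma=\max_g\gamma_g(x,u)$ and $\phi(s)=s^{2\ell-1}$. Put $D=x-x^*=B^T(u^*-u)$. Since $\phi$ is odd and every row is $\pm\mathbf e_v$,

$$\sum_vD_v\phi(D_v)=\sum_g\sum_{i,j\in g}u_i^*u_j\big[\phi(\langle b_i,D\rangle)-\phi(\langle b_j,D\rangle)\big].$$

Let $g$ come from the net $e$, and let $u_i^*>0$. Then $i$ attains the maximum of $g$ at $x^*$, so

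$$\langle b_i-b_j,D\rangle\le\langle b_i-b_j,x\rangle\le\max_{i'\in g}\langle b_{i'},x\rangle-\langle b_j,x\rangle .$$

The right side is nonnegative. Between the two arguments of $\phi$ we have $0\le\phi'\le2\ell\sum_{v\in e}D_v^{2\ell-2}$. Thus $g$ contributes at most $2\ell\gamma\sum_{v\in e}D_v^{2\ell-2}$. Every cell occurs in at most $2\Delta$ groups, and (3.1), with $2\Delta$ in place of $\Delta$, gives (P3). ∎

In the rest of Sections 3 and 4, $B\in\mathcal C(n,m,r,\Delta)$. Introduce one variable $t_g$ per group, and write

$$z=(x,t),\qquad y_j=t_g-\langle b_j,x\rangle\quad(j\in g).$$

For $\mu>0$, let $(x_\mu,t_\mu)$ minimize $\frac12\|x-a\|_2^2+\sum_gt_g-\mu\sum_j\ln y_j$, and let $y_\mu$ be its vector of slacks. The optimality conditions say that $u_{\mu,j}=\mu/y_{\mu,j}$ defines a point $u_\mu\in Q$ with $x_\mu=x(u_\mu)$. Moreover, $\gamma_g(x_\mu,u_\mu)\le\sum_{j\in g}y_{\mu,j}u_{\mu,j}\le r\mu$. By (P3),

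$$\|x_\mu-x^*\|_\infty\le\sqrt{\Lambda\mu},\qquad\text{where }\Lambda=4r\Delta\ell\ge8. \tag{3.2}$$

### 3.2 The Gap Function

A *phase* is given by a number $0<\mu\le\Delta/r$ and a center $c\in\mathbb R^n$ with

$$\|c-x^*\|_\infty\le3\sqrt{\Lambda\mu}. \tag{3.3}$$

Put $\rho=4\sqrt{\Lambda\mu}$ and $K=4\Delta/\rho$. Then

$$\|x_\mu-c\|_\infty\le\rho,\qquad\rho\ge4r\mu,\qquad K\le\rho/\mu. \tag{3.4}$$

We stiffen the anchor term away from the center:

$$h(x)=\tfrac12\|x-a\|_2^2+\tfrac K2\sum_v\big(|x_v-c_v|-\rho\big)_+^2 .$$

This function is 1-strongly convex, and its gradient is $(1+K)$-Lipschitz. With $T_g=\max_{j\in g}\langle b_j,c\rangle$, define the box

$$Z=\{(x,t):\ \|x-c\|_\infty\le2\rho,\ \ |t_g-T_g|\le3\rho\text{ for all }g\}.$$

A pair $(z,u)$ is *admissible* if $z\in Z$, $u\in Q$, and $y_ju_j\ge\mu/4$ for all $j$. In particular, $y$ and $u$ are then positive.

Let $h^*$ be the conjugate of $h$, and let $G(x,\sigma)=h(x)+h^*(\sigma)-\langle x,\sigma\rangle\ge0$. Define

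$$H(z,u)=G(x,-B^Tu)+\sum_j\big(\sqrt{y_ju_j}-\sqrt\mu\big)^2. \tag{3.5}$$

**Lemma 3.2** *Let $(z,u)$ be admissible with $H(z,u)\le\mu/(1+K)$. Then*

$$f(x)-\Phi(u)\le5rm\mu,\qquad\|x-x^*\|_\infty\le2\sqrt{\Lambda\mu}.$$

*Moreover, the parameter $\mu/2$ and the center $x$ define a phase in which $(z,u)$ is admissible.*

*Proof* Put $\sigma=-B^Tu$ and $\sigma_\mu=-B^Tu_\mu$. By (3.4), $\sigma_\mu=\nabla h(x_\mu)$, so $G(x_\mu,\sigma_\mu)=0$. Since $u$ and $u_\mu$ have the same group sums,

$$\langle x-x_\mu,\sigma-\sigma_\mu\rangle=\langle y-y_\mu,u-u_\mu\rangle\le\sum_j\big(\sqrt{y_ju_j}-\sqrt\mu\big)^2 .$$

The last step uses $y_ju_{\mu,j}+y_{\mu,j}u_j\ge2\sqrt{\mu y_ju_j}$. Therefore

$$\tfrac12\|x-x_\mu\|_2^2+\frac{\|\sigma-\sigma_\mu\|_2^2}{2(1+K)}\le G(x,\sigma_\mu)+G(x_\mu,\sigma)=G(x,\sigma)+\langle x-x_\mu,\sigma-\sigma_\mu\rangle\le H(z,u).$$

Because $\sigma-\sigma_\mu=x(u)-x_\mu$, we obtain $\|x-x_\mu\|_2^2\le2\mu$ and $\|x-x(u)\|_2^2\le4\mu$. Also, $H\le\mu$ implies $y_ju_j\le4\mu$ for all $j$. Now (2.2) gives a gap of at most $2\mu+4rm\mu\le5rm\mu$, and (3.2) gives the bound on $\|x-x^*\|_\infty$.

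Since $2\sqrt{\Lambda\mu}\le3\sqrt{\Lambda\mu/2}$, condition (3.3) holds in the new phase. Finally,

$$0<t_g-\max_{j\in g}\langle b_j,x\rangle=\min_{j\in g}y_j\le\sum_{j\in g}y_ju_j\le4r\mu .$$

By (3.4), this is at most twice the new value of $\rho$. So $z$ lies in the new box. ∎

## 4 Algorithm

We first describe one step from an admissible pair $(z,u)$. Set $\eta=1/22$ and $\omega=10\rho$, and let

$$\bar q_j=\frac{6\omega}{y_j+\omega},\qquad\alpha_j=\frac{\eta y_j}{u_j+\bar q_j},\qquad\beta_j=\frac{\eta u_j}{y_j+\omega}. \tag{4.1}$$

For $s\in\mathbb R$, let $q_j(s)$ be the positive root of the quadratic equation

$$q\,\big(s+\alpha_j(q-u_j)\big)=\mu ,$$

and put $U_j(s)=q_j(s)-\beta_j(s-y_j)$. Implicit differentiation gives $-1/\alpha_j<q_j'<0$. Choose $\psi_j$ with $\psi_j'=-U_j$. For $z'=(x',t')$ with slacks $y'$, define

$$F(z')=h(x')+\sum_gt_g'+\sum_j\psi_j(y_j'),\qquad\|z'\|_M^2=\|x'\|_2^2+\sum_j\beta_j(y_j')^2. \tag{4.2}$$

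The gradient of $F$ is explicit:

$$\nabla_xF=\nabla h(x')+B^TU,\qquad \partial F/\partial t_g=1-\sum_{j\in g}U_j,\qquad U_j=U_j(y_j').$$

We have $\beta_j\le\psi_j''\le\beta_j+1/\alpha_j$, and admissibility gives

$$\frac1{\alpha_j\beta_j}=\frac{u_j(y_j+\omega)+6\omega}{\eta^2y_ju_j}\le\frac{1+28\omega/\mu}{\eta^2}.$$

Hence, in the norm $\|\cdot\|_M$, the function $F$ is 1-strongly convex and its gradient is $\kappa$-Lipschitz, where

$$\kappa=1+\eta^{-2}(1+28\omega/\mu)=O\big(\sqrt{\Lambda/\mu}\big). \tag{4.3}$$

The excessive gap method works with a condition number proportional to $1/\mu$. The square root in (4.3) is the source of the improvement. It remains to show that minimizing $F$ makes a fixed amount of progress.

Let $\hat z$ minimize $F$, and let $\hat y$ be its slacks. Write $\hat u_j=U_j(\hat y_j)$, $q_j=q_j(\hat y_j)$ and $p_j=\mu/q_j>0$. Then

$$\hat y_j=p_j-\alpha_j(q_j-u_j),\qquad\hat u_j=q_j-\beta_j(\hat y_j-y_j). \tag{4.4}$$

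**Lemma 4.1** *The point $\hat z$ lies in $Z$. For every $j$, $|\hat y_j-p_j|\le\eta y_j$ and $|\hat u_j-q_j|\le\eta u_j$.*

*Proof* For the moment, let $\hat z$ minimize $F$ over $Z$, with the same notation. We show that it is an interior point, and hence the global minimizer. By (P1), $|\hat y_j-y_j|\le6\rho+4\rho=\omega$. Thus (4.1) and (4.4) give

$$|\hat u_j-q_j|\le\eta u_j,\qquad p_j\ge\hat y_j-\eta y_j. \tag{4.5}$$

Suppose that $\hat t_g=T_g+3\rho$. For all $j\in g$ we have $\hat y_j\ge\rho$, and so $y_j\le11\hat y_j$. By (4.5), $p_j\ge\rho/2$, whence $q_j\le2\mu/\rho\le1/(2r)$. Then $\partial F/\partial t_g\ge1-\frac12-\eta>0$, which contradicts minimality.

Suppose that $\hat t_g=T_g-3\rho$, and take $j\in g$ with $\langle b_j,c\rangle=T_g$. Then $\hat y_j\le-\rho$ and $y_j\le5\rho$, so $\bar q_j\ge4$ and $\alpha_j\le5\eta\rho/4$. Since $p_j>0$, (4.4) forces $\alpha_jq_j>\rho$, and so $q_j>2$. Then $\partial F/\partial t_g\le1-2+\eta<0$, again a contradiction.

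Hence $\sum_{j\in g}\hat u_j=1$ for every $g$. By (4.5),

$$\sum_{j\in g}q_j\le1+\eta,\qquad\sum_{j\in g}|\hat u_j|\le1+2\eta .$$

By (P2), $\|B^T\hat u\|_\infty<2\Delta$. If $\hat x_v=c_v+2\rho$, then $\hat x_v\ge x_v^*\ge a_v-\Delta$, and

$$\partial F/\partial x_v>-\Delta+K\rho-2\Delta>0.$$

This is impossible, and the opposite face is symmetric. So $\hat z$ is interior.

Finally, we claim that $q_j\le\bar q_j$. If $y_j\le2\omega$, then $\bar q_j\ge2>q_j$. Otherwise, (4.5) gives $p_j\ge(1-\eta)y_j-\omega\ge(y_j+\omega)/6$, and the claim follows from $\mu\le\omega$. Therefore $|\hat y_j-p_j|\le\alpha_j(u_j+\bar q_j)=\eta y_j$. ∎

**Theorem 4.2** *The pair $z^+=(z+\hat z)/2$, $u^+=(u+\hat u)/2$ is admissible. It satisfies $y_j^+u_j^+\ge\mu/2$ for all $j$, and*

$$H(z^+,u^+)\le\tfrac23H(z,u).$$

*Proof* Fix $j$ and omit the index. By Lemma 4.1,

$$\hat y=p+\theta_1y,\qquad\hat u=q+\theta_2u,\qquad|\theta_1|,|\theta_2|\le\eta .$$

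Thus $2y^+=p+(1+\theta_1)y$ and $2u^+=q+(1+\theta_2)u$ are positive. By the Cauchy–Schwarz inequality,

$$2\sqrt{y^+u^+}\ge\sqrt\mu+\sqrt{(1+\theta_1)(1+\theta_2)\,yu}. \tag{4.6}$$

Since $yu\ge\mu/4$, this gives $y^+u^+\ge\mu/2$. The group sums of $\hat u$ equal 1 and $Z$ is convex, so the new pair is admissible.

The function $\Gamma(z,u)=h(x)+\sum_gt_g+h^*(-B^Tu)$ is convex. When the group sums of $u$ equal 1, it equals $G(x,-B^Tu)+\sum_jy_ju_j$. Hence

$$H=\Gamma+\sum_j\big(\mu-2\sqrt{\mu y_ju_j}\big).$$

Since $\nabla h(\hat x)=-B^T\hat u$, we also have $\Gamma(\hat z,\hat u)=\sum_j\hat y_j\hat u_j$. Convexity of $\Gamma$ now yields

$$H(z^+,u^+)\le\tfrac12H(z,u)+\tfrac12\sum_jE_j,\qquad E=\hat y\hat u+\mu+2\sqrt{\mu yu}-4\sqrt{\mu y^+u^+}. \tag{4.7}$$

To bound $E$, put $P=p/y$, $R=q/u$ and $\tau=\sqrt{\mu/(yu)}$. Then $PR=\tau^2$ and $\tau\le2$. By (4.4),

$$\theta_1=-\frac{\alpha u}{y}(R-1),\qquad\theta_2=-\frac{\beta y}{u}(P+\theta_1-1).$$

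Both fractions lie in $(0,\eta]$, so

$$\theta_1(R-1)\le-\theta_1^2/\eta,\qquad\theta_2(P+\theta_1-1)\le-\theta_2^2/\eta. \tag{4.8}$$

Furthermore,

$$2\sqrt{(1+\theta_1)(1+\theta_2)}=2+\theta_1+\theta_2-\big(\sqrt{1+\theta_1}-\sqrt{1+\theta_2}\big)^2\ge2+\theta_1+\theta_2-\theta_1^2-\theta_2^2 .$$

Combining this with (4.6), and then using (4.8) and $1/\eta-\tau\ge20$, we get

$$\begin{aligned}\frac E{yu}&\le\theta_1R+\theta_2(P+\theta_1)-\tau(\theta_1+\theta_2)+\tau(\theta_1^2+\theta_2^2)\\&\le(1-\tau)(\theta_1+\theta_2)-20(\theta_1^2+\theta_2^2)\ \le\ \frac{(1-\tau)^2}{40}.\end{aligned}$$

Thus $E_j\le(\sqrt{y_ju_j}-\sqrt\mu)^2/40$, and (4.7) gives $H(z^+,u^+)\le\frac{41}{80}H(z,u)$. ∎

These results lead to the following algorithm. Let $\Theta=n+rm+\Delta+\|a\|_\infty+1/\varepsilon$, and let $C_1$ be a sufficiently large absolute constant.

**Algorithm 1**

*Input:* $B$, $a$ and the accuracy $\varepsilon$.

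*Initialization:* $\mu=\Delta/r$, $x=c=a$, $t_g=T_g+r\mu$, and $u_j=1/|g|$ for $j\in g$.

*Iterations:*

1. Form (4.1) and (4.2). Starting from $z$, perform $\lceil C_1\sqrt\kappa\ln\Theta\rceil$ iterations of (2.5).
2. Clip the result to $Z$, obtaining $\tilde z$ with slacks $\tilde y$. Put $\tilde u_j=U_j(\tilde y_j)$.
3. Replace $z$ by $(z+\tilde z)/2$ and $u$ by $(u+\tilde u)/2$. Rescale each group of $u$ to have sum 1.
4. If $H(z,u)>\mu/(1+K)$, return to line 1.
5. If $5rm\mu\le\varepsilon$, output $(x,u)$. Otherwise, set $c=x$, halve $\mu$, and return to line 1.

**Theorem 4.3** *For $B\in\mathcal C(n,m,r,\Delta)$, Algorithm 1 returns $x$ and $u\in Q$ with*

$$f(x)-\Phi(u)\le\varepsilon,\qquad\|x-x^*\|_\infty^2\le4\Delta\ell\varepsilon/m .$$

*It uses $O\big(\sqrt r\,(1+\Delta m/\varepsilon)^{1/4}\log^{9/4}\Theta\big)$ quadratic solves and $O(\log^2\Theta)$ different matrices $M$.*

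*Proof* The initial data satisfy (3.3), because $\|a-x^*\|_\infty\le\Delta$. The initial pair is admissible by (3.4).

We next account for the inexact minimization in line 1. Below, $C$ denotes absolute constants that do not depend on $C_1$. In every phase, $\mu,\rho,K\in[\Theta^{-C},\Theta^C]$. For an admissible pair we have $\|z\|_\infty\le\Theta^C$, $u_j\le1$ and $y_ju_j\ge\mu/4$. It follows that $y_j,u_j,\alpha_j,\beta_j$ and the eigenvalues of $M$ all lie in $[\Theta^{-C},\Theta^C]$, and that $H\le\Theta^C$. The maps $U_j$ are $\Theta^C$-Lipschitz. So are $H$, the products $y_ju_j$ and the rescaling in line 3, within distance $\Theta^{-C}$ of an admissible pair.

Since $\hat z\in Z$, clipping does not increase the error in any coordinate. By the estimate following (2.5), lines 1–3 therefore produce a pair within $\Theta^{C-C_1/2}$ of the pair in Theorem 4.2. For large $C_1$, the computed pair is admissible and satisfies

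$$H_{\rm new}\le\tfrac23H_{\rm old}+\frac{\mu}{6(1+K)}. \tag{4.9}$$

Thus every phase ends after $O(\log\Theta)$ steps. Lemma 3.2 supplies the next phase, and at termination it gives both error bounds.

By (4.3), a phase uses $O((\Lambda/\mu)^{1/4}\log^2\Theta)$ iterations of (2.5). These numbers grow geometrically over the $O(\log\Theta)$ phases. In the last phase,

$$\Lambda/\mu\le40r^2\ell\,(1+\Delta m/\varepsilon).$$

This gives the stated count of iterations. Finally, eliminating $t$ from a system with matrix $M$ leaves a system (2.3). There $S=I$, and the block of $Y$ for the group $g$ is $\operatorname{diag}(\beta_g)-\beta_g\beta_g^T/\sum_{j\in g}\beta_j$. So each iteration needs $O(1)$ quadratic solves. ∎

**Corollary 4.4** *For every netlist, problem (1.1) can be solved with duality gap at most $\varepsilon$ and with $\|x-x^*\|_\infty^2\le2\Delta\ell\varepsilon/(\lambda m)$, using a number $k$ of Laplacian solves bounded by (1.2). In real arithmetic, a randomized implementation has expected work $\widetilde O(k(n+\sum_e|e|))$ and expected depth $\widetilde O(k)$.*

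*Proof* Apply Lemma 3.1 and Theorem 4.3 with accuracy $2\lambda\varepsilon$, undo the scaling, and clip to $[0,W]^n$. After a change of sign in the variables $t_g$ of the minimum groups, the quadratic form of $M$ is

$$\sum_vx_v^2+\sum_e\sum_{v\in e}\big[\beta_{ev}^+(t_e^+-x_v)^2+\beta_{ev}^-(x_v-t_e^-)^2\big].$$

This is a quadratic placement with two star points per net. Its matrix is a weighted Laplacian plus a nonnegative diagonal, and it is positive definite.

For such a matrix, Peng and Spielman [15, Theorems 1.2 and 4.5] construct a symmetric linear operator that approximates $M^{-1}$ spectrally within a constant factor, with probability at least $1/2$. Constructing and applying it take nearly linear work and polylogarithmic depth, the logarithms being in the size and the condition number. Using this operator in (2.5) changes the parameters by constant factors. We can check admissibility and (4.9) after each step, and repeat the step if either fails. ∎

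## 5 The Limit of Speeding Up the Convergence

In this section a method knows $n$, the groups and $a$, and it obtains information about $B$ only through quadratic solves. Its other computations are unrestricted.

**Theorem 5.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge1$, $r\ge2$, $\Delta\ge1$, and*

$$m\ge C_0\max\Big\{\frac{k^4}{\min\{r,k\}},\ \Delta k^2\Big\},\qquad n\ge\frac{12m}\Delta .$$

*For every deterministic method that makes $k$ quadratic solves, there are $B\in\mathcal C(n,m,r,\Delta)$ and $a$ with $\|a\|_\infty\le\Delta$ such that its output $\bar x$ satisfies*

$$f(\bar x)-f(x^*)\ge c_0\,\Delta m\min\{k^{-2},\,r^2k^{-4}\}.$$

The instance is a hidden chain in which each link has two parts. The strong part uses one pair of rows in each of many groups and forces its two ends to agree. The weak part fills all rows of a few groups and has little effect on $f$. A quadratic model adds up the rows of a group, whereas a maximum does not. This lets the two parts cancel in the quadratic model, so that each solve reveals only one link.

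*Proof* We repeatedly use the following fact. A subspace of $\mathbb R^L$ of codimension at most $i$ contains a vector in $[-1,1]^L$ with at least $L-i$ entries equal to $\pm1$. Any vertex of its intersection with the cube will do. We call it a *flat* vector.

*Step 1: parameters.* Let $r'=\lfloor r/2\rfloor$ and $R=\min\{r',k\}$, and set

$$m_1=\Big\lfloor\frac m{2k}\Big\rfloor,\quad m_2=\Big\lfloor\frac{Rm_1}{64k^2}\Big\rfloor,\quad\chi=\frac R{64k},\quad\delta=\frac{\chi m_1}2,\quad\nu=\frac{4m_1}\Delta .$$

For large $C_0$ we have $2k\le m_2\le m_1$, $m_2\ge Rm_1/(128k^2)$ and $\nu\ge k+1$.

Give every group $2r'$ rows. Reserve $k$ disjoint batches of $m_1+m_2$ groups, and $k+1$ disjoint blocks of $\lceil2\nu\rceil$ columns. The hypotheses leave room for both.

We shall choose vectors $\varphi_0,\dots,\varphi_k$, with $\varphi_i$ supported on block $i$ and

$$\|\varphi_i\|_\infty\le1,\qquad\|\varphi_i\|_2^2=\nu .$$

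Then $\|\varphi_i\|_1\le2\nu$. By scaling down a flat vector, we can make $\varphi_i$ orthogonal to any $k+1$ given vectors. Fix $\varphi_0$ now, and put $a=(\delta/\nu)\varphi_0$, so that $\|a\|_\infty\le\Delta$. The matrix will be

$$B=\frac1\nu\sum_{i=1}^k\big[d_i(\varphi_{i-1}-\varphi_i)^T+s_i(\varphi_{i-1}+\varphi_i)^T\big]=\frac1\nu\sum_{i=0}^kv_i\varphi_i^T. \tag{5.1}$$

Here $d_i$ and $s_i$ are supported on the rows of batch $i$, and $v_i=(s_i-d_i)+(s_{i+1}+d_{i+1})$. Vectors $d_i,s_i$ with $i\notin\{1,\dots,k\}$ are zero.

*Step 2: one link.* Suppose we are given a block matrix $Y\succeq0$ and at most $k$ vectors. We construct $d,s$ on a batch, orthogonal to these vectors, with

$$s^TYs=d^TYd. \tag{5.2}$$

For a group $g$ and $l\le r'$, let $\iota_{gl}$ have the entry $1$ in row $l$ of $g$, the entry $-1$ in row $r'+l$ of $g$, and zeros elsewhere. Let $\iota_g$ be one of these vectors that minimizes $\iota^TY\iota$, and call the minimum $w_g$. By averaging over signs, some $\bar\iota_g=\sum_l\pm\iota_{gl}$ has $\bar\iota_g^TY\bar\iota_g\ge r'w_g\ge Rw_g$.

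Call the $m_1$ groups of the batch with the smallest $w_g$ *strong*, and the other $m_2$ *weak*. Let $w$ be the largest $w_g$ of a strong group. We take

$$d=\sum_{g\text{ strong}}d^g\iota_g,\qquad s=\sum_{g\text{ weak}}s^g\bar\iota_g .$$

For $(d^g)$, take a flat vector satisfying the orthogonality conditions, scaled so that $\sum_g|d^g|=\delta$. Since $m_1\ge2k$, we have $|d^g|\le\chi$. Hence $d^TYd\le w\chi^2m_1/2$.

For $(s^g)$, take $\theta\ge0$ times a flat vector satisfying the orthogonality conditions. Then $s^TYs\ge\theta^2Rwm_2/2$. So (5.2) holds for some $\theta$ with $\theta^2\le\chi^2m_1/(Rm_2)$; we take $\theta=0$ if $d^TYd=0$. By Step 1,

$$|d^g|\le\tfrac14,\qquad|s^g|\le\tfrac14,\qquad\sum_g|s^g|\le\chi\sqrt{m_1m_2/R}\le\frac\delta{4k}. \tag{5.3}$$

*Step 3: the answers.* Let the $i$th query be $(S_i,Y_i,\xi_0^i,\xi^i)$. At this time $\varphi_0,\dots,\varphi_{i-1}$, the first $i-1$ links, and vectors $\pi^1,\dots,\pi^{i-1}$ have been fixed.

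Choose $d_i,s_i$ by Step 2 for $Y_i$, orthogonal to $\pi^1,\dots,\pi^{i-1}$ and $\xi^i$. Answer the query with $x^i$ and $B_ix^i$, computed from the matrix $B_i=\nu^{-1}\sum_{l<i}v_l\varphi_l^T$. Put $\pi^i=Y_iB_ix^i-\xi^i$, so that

$$S_ix^i+B_i^T\pi^i=\xi_0^i .$$

Then choose $\varphi_i$ orthogonal to $x^1,\dots,x^i$. When $i=k$, the output $\bar x$ is now determined, and we also choose $\varphi_k$ orthogonal to $\bar x$.

These answers are correct for the final matrix $B$. Indeed, $\varphi_l\perp x^i$ for $l\ge i$, so $Bx^i=B_ix^i$. On batch $i$, the vector $B_ix^i$ equals $\zeta(s_i+d_i)$ for a scalar $\zeta$. Since $Y_i$ is block diagonal, (5.2) gives

$$\langle s_i-d_i,\pi^i\rangle=\zeta\,(s_i^TY_is_i-d_i^TY_id_i)-\langle s_i-d_i,\xi^i\rangle=0 .$$

The later vectors $d_l,s_l$ are orthogonal to $\pi^i$ by construction. Hence $v_l\perp\pi^i$ for all $l\ge i$, and $B^T\pi^i=B_i^T\pi^i$. So $x^i$ solves (2.3) for $B$.

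*Step 4: membership in the class.* By (5.1) and (5.3), every row has $\ell_1$-norm at most $\frac1{4\nu}\cdot4\nu=1$. Each column meets at most two batches, so the sum in (P2) is at most $4\delta/\nu\le\Delta$.

For (P3), take any anchor and any $u\in Q$. Let $x=x(u)$ and $\gamma=\max_g\gamma_g(x,u)$. The rows of a group $g$ in batch $i$ are multiples of $\varphi_{i-1}\mp\varphi_i$, with the minus sign for strong groups. Hence

$$\sum_{j\in g}(u_j^*-u_j)b_j=\lambda_g(\varphi_{i-1}\mp\varphi_i)$$

for a scalar $\lambda_g$. Summing over $g$ shows that $x-x^*=\sum_iD_i\varphi_i$ for some coefficients $D_i$. Since $\gamma_g(x^*,u^*)=0$,

$$\nu\lambda_g(D_{i-1}\mp D_i)=\sum_{j\in g}(u_j^*-u_j)\langle b_j,x-x^*\rangle\le\gamma .$$

With $\phi(s)=s^{2\ell-1}$, we have $\sum_iD_i^{2\ell}=\sum_g\lambda_g\big(\phi(D_{i-1})\mp\phi(D_i)\big)$. As $\phi$ is odd, each bracket is $D_{i-1}\mp D_i$ times a number between $0$ and $2\ell(D_{i-1}^{2\ell-2}+D_i^{2\ell-2})$. Every index $i$ occurs in at most $4m_1=\nu\Delta$ groups. Therefore

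$$\sum_iD_i^{2\ell}\le2\ell\Delta\gamma\sum_iD_i^{2\ell-2}.$$

Now (3.1) and $\|x-x^*\|_\infty\le\max_i|D_i|$ give (P3).

*Step 5: the error.* For any $x$, put $\zeta_i=\langle\varphi_i,x\rangle/\nu$. Then

$$f(x)=\tfrac12\|x-a\|_2^2+\sum_{i=1}^k\big(\delta|\zeta_{i-1}-\zeta_i|+\delta_i'|\zeta_{i-1}+\zeta_i|\big),$$

where $0\le\delta_i'\le\delta/(4k)$ by (5.3). At $\bar x$ we have $\zeta_k=0$, so

$$f(\bar x)\ge\frac\nu2\Big(\zeta_0-\frac\delta\nu\Big)^2+\delta|\zeta_0|\ge\frac{\delta^2}{2\nu}.$$

At $x=\tau\sum_i\varphi_i$ with $\tau=\delta/(2(k+1)\nu)$,

$$f(x)\le\frac{\delta^2}{2\nu}-\frac{\delta\tau}2+\frac{(k+1)\nu\tau^2}2=\frac{\delta^2}{2\nu}-\frac{\delta^2}{8(k+1)\nu}.$$

The error of $\bar x$ is thus at least

$$\frac{\delta^2}{8(k+1)\nu}=\frac{\chi^2\Delta m_1}{128(k+1)}=\Omega\Big(\frac{R^2\Delta m}{k^4}\Big).$$

Since $R\ge\min\{r,k\}/3$, the theorem follows. ∎

**Corollary 5.2** *Assume the hypotheses of Theorem 5.1, and let $A\ge\Delta$. Let $\mathcal E_k$ be the least worst-case error of a deterministic method making $k$ quadratic solves, over $B\in\mathcal C(n,m,r,\Delta)$ and $\|a\|_\infty\le A$. Then, for an absolute constant $C$,*

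$$c_0\min\Big\{\frac1{k^2},\frac{r^2}{k^4}\Big\}\le\frac{\mathcal E_k}{\Delta m}\le C\min\Big\{\frac{\ln r}{k^2},\frac{r^2\log^9(n+rm+A)}{k^4}\Big\}.$$

*Proof* The lower bound is Theorem 5.1. For the upper bounds, use (2.4), and use Theorem 4.3 with $\varepsilon=C\Delta mr^2k^{-4}\log^9(n+rm+A)$. If either target exceeds $\Delta m$, the point $x=a$ suffices. Indeed, (2.2) with $u$ supported on the maximizers at $a$ gives $f(a)-f(x^*)\le\frac12\|B^Tu\|_2^2\le\Delta m/2$. ∎

For a general anchor weight, the errors are divided by $2\lambda$, which gives (1.3).

## 6 Concluding Remarks

The constants in Algorithm 1 were chosen to keep the proofs short, and the algorithm has not been tested on placement benchmarks. Two questions remain open. Theorem 5.1 covers deterministic methods only, and we have not proved a randomized version. It also leaves open whether the factor $\sqrt r$ in (1.2) can be removed for actual netlists. Any method that does so with a deterministic sequence of quadratic solves must use more about the netlist than (P1)–(P3).
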